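# A Discount Threshold for the Size of Approximate Convex Pareto Sets in Sparse Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many policies are needed to come within additive error $\epsilon$ of the optimum for the weightings of $k\ge2$ objectives in a discounted Markov decision process with rewards in $[0,1]$. Each state has at most $A\ge2$ actions and each action at most $B\ge2$ successors. We fix $k$, $A$, $B$ and the discount $\gamma$, allow any number of states, and put

$$\beta=\min\left\{\frac12,\ \frac{\log(AB)}{\log(AB^2/\gamma)}\right\}.$$

We construct instances that need $\Omega(\epsilon^{-(k-1)\beta})$ policies to serve even a fixed positive fraction of the weightings. The bound is tight for every fixed fraction below one. It is tight for expected error when $A^kB^2\gamma^{k-2}>1$, and for serving all weightings when $k=2$ or $\gamma\ge1/A$. In the remaining cases we locate the exponent within a factor of three and show that it is strictly below $(k-1)/2$. Thus the classical bound $O(\epsilon^{-(k-1)/2})$ can be improved if and only if $\gamma<1/A$, whatever the values of $k$ and $B$.

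## 1 Introduction

A planner that does not know how its user trades one objective against another can prepare a menu of policies and let the user choose. If utility is a weighted sum of the objectives, a good menu is an approximate convex Pareto set. Its length limits both its usefulness and the speed of any algorithm that writes it down.

Convex Hull Value Iteration [Barrett and Narayanan, 2008] computes the values of an exact menu, which may be very long. Foote and Chu [n.d.] prune its sets to $O((2b/\epsilon)^k)$ vectors, where $b$ is a bit length. To simplify their analysis they assume deterministic transitions. How far can such a size bound be lowered, and how much does determinism matter?

We relax determinism as little as possible, allowing a bounded number of successors per action. This already changes the problem. With two actions and $\gamma=1/2$, a deterministic process has a menu of size $O(1/\epsilon)$, however many objectives there are. If transitions may toss a fair coin, we show that the worst-case size is $\Theta(\epsilon^{-(k-1)/2})$. For every discount, coin tosses force an exponent linear in $k$. Sparsity lowers the classical exponent exactly when $\gamma<1/A$.

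## 2 Preliminaries

### 2.1 Sparse Multiobjective MDPs

Fix integers $k,A,B\ge2$ and $\gamma\in(0,1)$, and put $d=k-1$ and $H=1/(1-\gamma)$. A *sparse MOMDP* has finitely many states, a start state $s_0$, at most $A$ actions per state, at most $B$ successors per action, and rewards $R(s,a)\in[0,1]^k$. Let $V^\pi(s)$ be the expected discounted return vector of a policy $\pi$.

We write weight vectors as $w(z)=(z_1,\dots,z_d,1-\sum_i z_i)$. The nonnegative ones correspond to the simplex $Z=\{z\ge0:\sum_i z_i\le1\}$, whose uniform probability measure is $\mu$. For all $z\in\mathbb R^d$ define

$$f_s(z)=\max_\pi w(z)\cdot V^\pi(s),\qquad f=f_{s_0},\qquad \ell_\pi(z)=w(z)\cdot V^\pi(s_0).$$

The maximum, taken over all randomized history-dependent policies, is attained by a stationary deterministic one, and the Bellman equation holds [Puterman, 1994]:

$$f_s(z)=\max_a\Big[w(z)\cdot R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)f_{s'}(z)\Big].\tag{1}$$

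So $f_s$ is a maximum of finitely many affine functions, each with gradient in $[-H,H]^d$. By separation, every return vector is a convex combination of returns of stationary deterministic policies.

### 2.2 Menus

The *regret* of a finite set $\Pi$ of policies at $z$ is $f(z)-\max_{\pi\in\Pi}\ell_\pi(z)$. The set *serves* $z$ if this is at most $\epsilon$. We consider the least number of policies that suffices, in every sparse MOMDP, for each of three goals:

- $N_{\rm all}(\epsilon)$: serve all of $Z$;
- $N_{\rm avg}(\epsilon)$: have $\mu$-expected regret at most $\epsilon$;
- $N_\eta(\epsilon)$: serve a set of $\mu$-measure at least $1-\eta$.

Our lower bound allows arbitrary policies, including lotteries. Our upper bounds use only stationary deterministic policies.

Foote and Chu measure error multiplicatively. When rewards lie in $[1/2,1]$, as they do in our hard instances, all values on $Z$ lie in $[H/2,H]$. For such rewards the two notions agree up to constants, so our results hold for both.

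Unless stated otherwise, constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ depend only on $k,A,B,\gamma$, and on $\eta$ where it appears. Logarithms are natural, and $0<\epsilon\le1$.

## 3 Standard Bounds and the Main Theorem

Papadimitriou and Yannakakis [2000] introduced the grid argument behind Foote and Chu's pruning. Diakonikolas and Yannakakis [2008] study the smallest approximate convex Pareto set of a given instance. For worst-case size, the best general bound we know is $O(\epsilon^{-d/2})$. It comes from the theorems of Dudley [1974] and Bronshtein and Ivanov [1975] on approximating convex bodies. It is tight if a state may have arbitrarily many actions, since their rewards can then be spread over a sphere.

For deterministic transitions, truncation gives a second bound. The first $t$ actions determine the return to within $H\gamma^t$, so $O(\epsilon^{-\log A/\log(1/\gamma)})$ policies suffice, independently of $k$. With stochastic transitions the number of $t$-step policies can be doubly exponential in $t$, and this argument fails. We know of no earlier matching bounds for fixed $A$, $B\ge2$ and $\gamma$.

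Define

$$\Lambda=\max\{AB,\ B/\gamma\},\qquad D=\frac{\log(AB)}{\log\Lambda},\qquad \beta=\frac{D}{1+D}=\frac{\log(AB)}{\log(AB\Lambda)}.$$

If $A\gamma\ge1$, then $D=1$ and $\beta=1/2$. Otherwise $D<1$ and $\beta<1/2$.

**Theorem 1.** *Fix $k,A,B\ge2$ and $\gamma,\eta\in(0,1)$. As $\epsilon\to0$, each of $N_\eta$, $N_{\rm avg}$ and $N_{\rm all}$ is $\Omega(\epsilon^{-d\beta})$. Moreover:*

1. *$N_\eta(\epsilon)=\Theta(\epsilon^{-d\beta})$.*
2. *$N_{\rm all}(\epsilon)=\Theta(\epsilon^{-d\beta})$ if $k=2$ or $A\gamma\ge1$.*
3. *$N_{\rm avg}(\epsilon)=\Theta(\epsilon^{-d\beta})$ if $A^kB^2\gamma^{k-2}>1$.*
4. *If $k\ge3$ and $A\gamma<1$, then $N_{\rm all}(\epsilon)=O(\epsilon^{-d\beta'})$, where*
$$\beta'=\min\left\{\frac{d-1}{2d-1-D},\ \frac{\log(eAB)}{\log(1/\gamma)}\right\}<\min\left\{\frac12,\ 3\beta\right\}.$$

For example, take $A=B=2$ and $\gamma=1/4$. With two objectives, the worst-case size is $\Theta(\epsilon^{-2/5})$. With three objectives, expected regret $\epsilon$ requires $\Theta(\epsilon^{-4/5})$ policies, and the exponent for all weights lies between $4/5$ and $6/7$.

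## 4 The Lower Bound

We build a process whose value function has a full grid of evenly spaced kinks. Actions and chance take turns dividing up the kinks along each axis.

### 4.1 The Construction

Fix $T\ge1$. Let $n_0=0$ and $n_t=A(Bn_{t-1}+1)-1$. By induction, $(AB)^{t-1}\le n_t<(AB)^t$ for $t\ge1$. Put $n=n_T$ and $\theta_j=j/(n+1)$ for $1\le j\le n$. Since the $\theta_j$ increase,

$$\phi_{a,m}(x):=\sum_{j=a+1}^{a+m}(x-\theta_j)_+=\max_{a\le y\le a+m}\ \sum_{j=a+1}^{y}(x-\theta_j),\tag{2}$$

where $y$ ranges over integers.

For each $i\le d$ we build a gadget with states $(i,\tau,a)$ and entry state $(i,0,0)$. States with $\tau=T$ are absorbing and pay zero. At a state with $\tau<T$, write $m=n_{T-\tau-1}$. For $c\in\{0,\dots,A-1\}$ put $a_c=a+c(Bm+1)$. Action $c$ pays

$$\Lambda^{-T}(B/\gamma)^\tau\sum_{j=a+1}^{a_c}(e_i-\theta_j\mathbf 1)$$

and moves to $(i,\tau+1,a_c+bm)$, with $b$ uniform in $\{0,\dots,B-1\}$. Every reward entry has absolute value at most $\Lambda^{-T}(B/\gamma)^\tau(AB)^{T-\tau}\le1$.

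**Lemma 2.** *The optimal value of $(i,\tau,a)$ at $z$ is $\Lambda^{-T}(B/\gamma)^\tau\phi_{a,n_{T-\tau}}(z_i)$.*

*Proof.* We use backward induction on $\tau$. The case $\tau=T$ is immediate. For $\tau<T$, note that $w(z)\cdot(e_i-\theta_j\mathbf 1)=z_i-\theta_j$ and $\sum_{b}\phi_{a_c+bm,m}=\phi_{a_c,Bm}$. Hence the value of action $c$, divided by $\Lambda^{-T}(B/\gamma)^\tau$, is

$$\sum_{j=a+1}^{a_c}(z_i-\theta_j)+\phi_{a_c,Bm}(z_i)=\max_{a_c\le y\le a_c+Bm}\ \sum_{j=a+1}^{y}(z_i-\theta_j).$$

As $c$ varies, the ranges of $y$ partition $\{a,\dots,a+n_{T-\tau}\}$. Maximizing over $c$ and applying (2) proves the claim. □

From the start state, toss $q=\lceil\log_2d\rceil$ fair coins, one per step, with zero reward. Send $d$ of the outcomes to the $d$ gadgets, and any others to an absorbing state that pays zero. Finally replace every reward vector $r$ by $(r+3\cdot\mathbf 1)/4$. The result is a sparse MOMDP with rewards in $[1/2,1]^k$ and $O(d(AB)^T)$ states, and

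$$f(z)=\text{constant}+\kappa\sum_{i=1}^d\sum_{j=1}^n(z_i-\theta_j)_+,\qquad \kappa=\tfrac14(\gamma/2)^q\Lambda^{-T}.\tag{3}$$

### 4.2 Counting Policies

**Lemma 3.** *Let $2\epsilon<\kappa/(n+1)$, and let $\ell$ be any affine function with $\ell\le f$ on $Z$. Then*

$$\mu\{z:f(z)-\ell(z)\le\epsilon\}\le\left(\frac{3d}{n+1}\right)^d.$$

*Proof.* If $z$ and $z'$ both belong to the set, then

$$f(z)+f(z')-2f\big(\tfrac{z+z'}2\big)\le2\epsilon.$$

Every term of (3) contributes a nonnegative amount to the left side. A term with $z_i<\theta_j<z_i'$ contributes $\kappa\min\{\theta_j-z_i,\ z_i'-\theta_j\}$. If $z_i'-z_i\ge3/(n+1)$, some $\theta_j$ makes this at least $\kappa/(n+1)$, a contradiction. So the set lies in a cube of side $3/(n+1)$. The bound follows because $\operatorname{vol}Z=1/d!\ge d^{-d}$. □

Given a small $\epsilon$, take the largest $T$ with $8\epsilon<(\gamma/2)^q(AB\Lambda)^{-T}$. Then Lemma 3 applies and $n=\Theta(\epsilon^{-\beta})$, so

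$$N_\eta(\epsilon)\ge(1-\eta)\left(\frac{n+1}{3d}\right)^d=\Omega(\epsilon^{-d\beta}).$$

Markov's inequality gives $N_{\rm all}(\epsilon)\ge N_{\rm avg}(\epsilon)\ge N_{1/2}(2\epsilon)$. This proves the lower bounds in Theorem 1.

The instance has only $O(\epsilon^{-\beta})$ states. Since rewards are nonnegative, Lemma 3 also applies to finite-horizon return vectors. It therefore limits any extension of pruned value iteration to sparse stochastic transitions, whatever the pruning rule.

**Many objectives.** Keep $A,B,\gamma$ fixed, let $k$ grow, and take the least $T$ with $n\ge6d$. The instance has $O(k^2)$ states and needs $2^{k-1}$ policies to serve all weights at an accuracy $\epsilon=k^{-O(1)}$. So no size bound polynomial in $k$, $1/\epsilon$ and the number of states is possible. For deterministic transitions, truncation gives such a bound.

**Short rewards.** The lower bound does not rely on long reward encodings. Omit the final rescaling, unfold the process into a tree, and extend its leaves by zero-reward paths to a depth $L=O(\log(1/\epsilon))$ with $\gamma^{L-1}\le\epsilon$. End the paths in absorbing states that pay zero. Along each trajectory replace $r_t$ coordinatewise by

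$$r_t'=\lfloor r_t+c_t\rfloor,\qquad c_0=0,\qquad c_{t+1}=(r_t+c_t-r_t')/\gamma.$$

The changes telescope, so each return coordinate falls by an amount in $[0,\gamma^{L-1}]$. Regrets therefore change by at most $\epsilon$. After adding $2$ to every reward entry, all entries are integers between $1$ and $3+1/\gamma$.

## 5 Upper Bounds

### 5.1 Kinks Along a Line

For convex piecewise linear functions of one variable, the number of pieces is subadditive under both maxima and sums. This fact underlies the bounds of Gusfield [1980] and Hrubeš and Yehudayoff [2021]. We need a version in which small kinks count fractionally.

**Lemma 4.** *In any sparse MOMDP, restrict $f$ to a line parallel to a coordinate axis, and let $J_y$ be the jump in its slope at the kink $y$. For every $r>0$,*

$$\sum_y\min\{J_y,r\}\lesssim r^{1-D}.$$

*Proof.* The jumps total at most $2H$, which settles the cases $D=1$ and $r\ge1$. Suppose that $A\gamma<1$ and $r<1$.

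For a convex piecewise linear $F:\mathbb R\to\mathbb R$ with finite slope set $\Sigma(F)$, define

$$\nu(F)=\frac{\operatorname{length}(\Sigma(F)+[0,r])}{r}=1+\sum_y\min\{J_y(F)/r,\ 1\}.$$

The first expression shows that $\nu$ is subadditive under maxima, because every slope of a maximum is a slope of one of its terms. The second shows that $\nu$ is subadditive under sums and unchanged by adding an affine function.

Let $F_s$ be the restriction of $f_s$ to the line. For $\omega>0$, equation (1) gives

$$\nu(\omega F_s)\le\sum_a\ \sum_{s':P(s'\mid s,a)>0}\nu\big(\omega\gamma P(s'\mid s,a)F_{s'}\big).$$

Start from $\omega=1$ and apply this $t$ times. We obtain at most $(AB)^t$ terms, whose coefficients total at most $(A\gamma)^t$. Since $\nu(\omega F_s)\le1+2H\omega/r$,

$$\nu(F_{s_0})\le(AB)^t+2H(A\gamma)^t/r.$$

Take the least $t$ with $(\gamma/B)^t\le r$. Then $(A\gamma)^t/r\le(AB)^t\le AB\,r^{-D}$. Multiplying by $r$ finishes the proof. □

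For $h,\delta>0$ define the set of *curved* points

$$E(h,\delta)=\{z\in[-1,2]^d:\ f(z+he_i)+f(z-he_i)-2f(z)>\delta\text{ for some }i\}.$$

**Lemma 5.** $\operatorname{vol}E(h,\delta)\lesssim h^{1+D}\delta^{-D}$.

*Proof.* On a line parallel to $e_i$, the second difference at position $x$ is $\Delta(x)=\sum_yJ_y(h-|x-y|)_+$. By Lemma 4, the set where it exceeds $\delta$ has length at most

$$\frac1\delta\int\min\{\Delta(x),\delta\}\,dx\le\frac{2h^2}{\delta}\sum_y\min\{J_y,\delta/h\}\lesssim h^{1+D}\delta^{-D}.$$

Integrate over the other coordinates and sum over $i$. □

### 5.2 Most Weights: A Fixed Net

Choose $O(h^{-d})$ points of $Z$ such that every point of $Z$ is within $\ell_1$-distance $h/2$ of one of them. Solve the scalar MDP at each chosen point and keep an optimal policy.

These policies serve every $z\in Z\setminus E(h,\epsilon)$. To see this, let $\ell$ be optimal at $z$. The convex function $f-\ell$ is nonnegative and vanishes at $z$. So it is at most $\epsilon$ at each $z\pm he_i$, and hence on the $\ell_1$-ball of radius $h$ about $z$. Let $\ell'$ be optimal at a net point $z'$ within distance $h/2$ of $z$. Then

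$$(\ell'-\ell)(z)=2(\ell'-\ell)(z')-(\ell'-\ell)(2z'-z)\ge0-\epsilon.$$

Take $h=c\epsilon^\beta$ for a small constant $c$. By Lemma 5, the unserved set has $\mu$-measure at most $\eta$. This proves part 1 of Theorem 1. The net does not depend on the MOMDP.

### 5.3 A Greedy Menu

To reach the remaining weights, we use the following procedure on a set $Y\subseteq Z$.

> **GREEDY$(Y,\epsilon)$.** Start with no policies. While some $z\in Y$ is not served, add a stationary deterministic policy that is optimal at $z$.

It stops because it never adds a policy twice. Let $z_1,z_2,\dots$ be the points it picks, and let $\ell_j$ be the corresponding affine functions, with gradients $p_j$. Put $\delta=\epsilon/2$ and $g_j=f-\ell_j$. Then $g_j$ is convex and nonnegative, $g_j(z_j)=0$, and

$$g_i(z_j)>2\delta\qquad(i<j).\tag{4}$$

Define the convex body $S_j=\{z\in[-2,3]^d:g_j(z)\le\delta\}$ and its size $\rho_j=(\operatorname{vol}S_j)^{1/d}$.

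**Lemma 6.** *For every $h>0$, the number of indices with $h/2<\rho_j\le h$ is*

$$\lesssim\ \min\{h^{-d},\ \ h^{1+D-d}\epsilon^{-D},\ \ h^d\epsilon^{-d}\}.\tag{5}$$

*Also, there is $c_d>0$ such that $\rho_j\ge c_dh$ whenever $h\le1$ and $z_j\notin E(h,\delta)$.*

The first and third bounds count a region either directly or through its polar, an idea used by Arya, da Fonseca and Mount [2012]. The second bound is where sparsity enters.

*Proof. First bound.* Let $W_j=(z_j+S_j)/2\subseteq[-1,2]^d$. By convexity, $g_j\le\delta/2$ on $W_j$. If $i<j$ and $z=(z_j+s)/2$ with $s\in S_j$, then (4) gives

$$g_i(z)\ge(\ell_j-\ell_i)(z)=\tfrac12g_i(z_j)+\tfrac12\big(g_i(s)-g_j(s)\big)>\delta/2.$$

So the sets $W_j$ are disjoint. Their volumes are $(\rho_j/2)^d$, which gives the first bound.

*Second bound.* Let $u\le1$ and $z\in W_j\setminus E(u,\delta)$. For every coordinate $i$,

$$g_j(z+ue_i)+g_j(z-ue_i)\le\delta+2g_j(z)\le2\delta.$$

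Both terms are nonnegative, so convexity gives $g_j(z\pm ue_i/3)\le\frac23\cdot\frac\delta2+\frac13\cdot2\delta=\delta$. Thus $S_j$ contains an $\ell_1$-ball of radius $u/3$, and $\rho_j\ge c_du$ for a constant $c_d>0$. Taking $z=z_j$ proves the lemma's last assertion.

Now put $u=2h/c_d$. If $u\le1$, every $W_j$ with $\rho_j\le h$ lies in $E(u,\delta)$. Disjointness and Lemma 5 then give the second bound. If $u>1$, the second bound follows from the first.

*Third bound.* Let

$$Q_j=\{v:\ |v\cdot(s-z_j)|\le\delta\text{ for all }s\in S_j\}.$$

For $y\in Z$, convexity puts the point $z_j+\frac{\delta}{\delta+g_j(y)}(y-z_j)$ in $S_j$. Therefore

$$|v\cdot(y-z_j)|\le\delta+g_j(y)\qquad(v\in Q_j).\tag{6}$$

We claim that the sets $p_j+Q_j/2$ are disjoint. For $i\ne j$, (4) gives

$$G:=(p_j-p_i)\cdot(z_j-z_i)=g_i(z_j)+g_j(z_i)>2\delta.$$

If $p_j-p_i=(v'-v)/2$ with $v\in Q_j$ and $v'\in Q_i$, then (6) gives $G\le\delta+G/2$, a contradiction.

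Since $z_j\pm\frac{\delta}{2H}e_i\in S_j$ for each coordinate $i$, we have $Q_j\subseteq[-2H,2H]^d$. The disjoint sets thus lie in a fixed cube, and $\sum_j\operatorname{vol}Q_j\lesssim1$.

By John's theorem [John, 1948], there are a point $x$ and an origin-centered ellipsoid $\mathcal E$ with $x+\mathcal E\subseteq S_j\subseteq x+d\mathcal E$. Then $S_j-z_j\subseteq2d\mathcal E$, so $Q_j$ contains $\frac{\delta}{2d}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $d$. Hence $\operatorname{vol}Q_j\gtrsim(\delta/\rho_j)^d$, which gives the third bound. □

### 5.4 All Weights

Run GREEDY$(Z,\epsilon)$ and sum (5) over $h\in\{2^m:m\in\mathbb Z\}$. In each case below we use one increasing and one decreasing power of $h$. The sum is then at most a constant times their value where they cross.

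- The first and third bounds cross at $h=\sqrt\epsilon$. They give $O(\epsilon^{-d/2})$, which matches the lower bound when $A\gamma\ge1$.
- If $d=1$, the first and second bounds cross at $h=\epsilon^\beta$. They give $O(\epsilon^{-\beta})$.
- If $d\ge2$ and $D<1$, the second and third bounds cross at $h=\epsilon^{(d-D)/(2d-1-D)}$. They give $O(\epsilon^{-d(d-1)/(2d-1-D)})$.

This proves part 2 and the first estimate in part 4. The other estimate is proved in Section 7.

In part 4, $D<1$ gives $\beta'<1/2$. Also $1/\beta\le2+\log(1/\gamma)/\log(AB)$, so

$$\frac{\beta'}{\beta}\le2\beta'+\frac{\log(eAB)}{\log(AB)}<3.$$

### 5.5 Expected Regret

For part 3 we may assume $d\ge2$ and $D<1$, since part 2 covers the other cases. The hypothesis $A^kB^2\gamma^{k-2}>1$ then says that $D>(d-1)/(d+1)$. This is exactly what is needed to choose $\sigma$ with

$$\frac{1-D}{1+D}<\sigma<\frac{D}{d-1-D}.$$

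For each $m\ge0$ with $\epsilon_m:=2^m\epsilon\le1$, put $h_m=2^{-\sigma m}\epsilon^\beta$ and $E_m=E(h_m,\epsilon_m/2)$. Run GREEDY$(Z\setminus E_m,\epsilon_m)$, and let $\Pi$ be the union of the outputs.

In run $m$, every $\rho_j$ is at least $c_dh_m$. Summing the second bound of (5) over those sizes gives

$$|\Pi|\lesssim\sum_mh_m^{1+D-d}\epsilon_m^{-D}=\epsilon^{-d\beta}\sum_m2^{m(\sigma(d-1-D)-D)}\lesssim\epsilon^{-d\beta}.$$

On $Z$, the regret of $\Pi$ exceeds $\epsilon_m$ only in $E_m$, and it never exceeds $H$. The last $\epsilon_m$ is greater than $1/2$. By Lemma 5, the expected regret is therefore at most

$$\epsilon+\sum_m2H\epsilon_m\,\mu(E_m\cap Z)\lesssim\epsilon+\epsilon\sum_m2^{m(1-D-\sigma(1+D))}\lesssim\epsilon.$$

Rescaling $\epsilon$ by a constant proves part 3.

## 6 The Remaining Gap

We have not determined the exponent of $N_{\rm all}$ when $k\ge3$ and $\gamma<1/A$, nor that of $N_{\rm avg}$ when $A^kB^2\gamma^{k-2}\le1$. Both lie between $d\beta$ and $d\beta'$.

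For three objectives these bounds differ by at most $2(1-D)^2/((3-D)(1+D))$, so they agree to first order at the threshold. For any $k$, their ratio tends to $1+1/\log(AB)$ as $\gamma\to0$. By part 1, any excess over $d\beta$ would have to come from a vanishing fraction of the weights.

## 7 Appendix: The Bound for Small Discounts

A *cell* of a convex piecewise linear function $F$ on $Z$ is a maximal full-dimensional region on which $F$ is affine. Let $c(F)$ be the number of cells. This count is subadditive under maxima. The cells of a sum are the full-dimensional intersections of cells of its summands.

The next lemma is a form of a known principle for Minkowski sums [Weibel, 2012]. We include a proof that needs no general position.

**Lemma 7.** *For $m\ge d$ convex piecewise linear functions on $Z$,*

$$c(F_1+\dots+F_m)\le\sum_{|I|=d}c\Big(\sum_{i\in I}F_i\Big).$$

*Proof.* Mark one interior point in each cell of the full sum. For a cell $C$ of $F_i$, let $K_i(C)$ be the convex hull of the marked points in $C$. It is a compact subset of the interior of $C$.

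Given a cell $\bigcap_iC_i$ of the sum, let $z^*$ be the lexicographically least point of the nonempty set $\bigcap_iK_i(C_i)$. The points lexicographically smaller than $z^*$ form a convex set $L$ that misses this intersection.

By Helly's theorem, some family of at most $d+1$ of the sets $L,K_1(C_1),\dots,K_m(C_m)$ has empty intersection. That family must include $L$. Hence there is an $I$ with $|I|=d$ such that $z^*$ is the least point of $\bigcap_{i\in I}K_i(C_i)$.

The set $I$ and the cell $\bigcap_{i\in I}C_i$ of the partial sum determine $z^*$. In turn, $z^*$ determines every $C_i$, because it lies in the interior of each. This gives the required injection. □

Let $f_{t,s}$ be the optimal $t$-step value from $s$. Let $M_t$ be the largest cell count of a function $\sum_{i=1}^d\omega_if_{t,s_i}$, over all states $s_i$ and all $\omega_i\ge0$. Then $M_0=1$.

By the finite-horizon Bellman equation, such a function at horizon $t+1$ is a maximum over at most $A^d$ tuples of actions. Each term of the maximum is an affine function plus at most $dB$ nonnegative multiples of $t$-step values. Padding with zero functions and applying Lemma 7 gives

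$$M_{t+1}\le A^d\binom{dB}{d}M_t\le(eAB)^dM_t.$$

Take the least $t$ with $H\gamma^t\le\epsilon$. For each cell of $f_{t,s_0}$, choose a $t$-step policy that is optimal on it, and continue that policy arbitrarily. Rewards are nonnegative, so these policies serve all of $Z$.

By Carathéodory's theorem, each of their returns is a convex combination of at most $k+1$ returns of stationary deterministic policies. Substituting those policies cannot increase regret. Hence

$$N_{\rm all}(\epsilon)\le(k+1)(eAB)^{dt}\lesssim\epsilon^{-d\log(eAB)/\log(1/\gamma)}.$$

This completes the proof of Theorem 1. □

## References

Sunil Arya, Guilherme D. da Fonseca, and David M. Mount. Optimal area-sensitive bounds for polytope approximation. In *Symposium on Computational Geometry*, 2012. Full version: arXiv:2306.15648.

Leon Barrett and Srini Narayanan. Learning all optimal policies with multiple criteria. In *International Conference on Machine Learning*, 2008.

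E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

Ilias Diakonikolas and Mihalis Yannakakis. Succinct approximate convex Pareto curves. In *Symposium on Discrete Algorithms*, 2008.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

Davis Foote and Brian Chu. Polynomial time approximate solutions to Markov decision processes with many objectives. CS 270 final project, UC Berkeley, n.d.

Dan Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

Pavel Hrubeš and Amir Yehudayoff. Shadows of Newton polytopes. In *Computational Complexity Conference*, 2021.

Fritz John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

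Christos H. Papadimitriou and Mihalis Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Foundations of Computer Science*, 2000.

Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Christophe Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete & Computational Geometry*, 47, 2012.
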